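# A Short Proof of the Least Interference-Cost Bounds for Maximum (Concurrent) Multiflow in MC-MR Wireless Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**—Wan, Wang, Wang, Wan and Ji gave combinatorial algorithms for maximum multiflow and maximum concurrent multiflow in multi-channel multi-radio (MC-MR) wireless networks under protocol interference. Take $m\ge2$ links, a parameter $\varepsilon\in(0,1]$, and an orientation of the conflict graph with inward local independence number $\mu$. Both algorithms then stop within $O(\varepsilon^{-2}m\log m)$ iterations and have approximation bound $2(1+\varepsilon)(\mu+2)$. The leading factor 2 disappears for an acyclic orientation, and $\mu+2$ becomes $\mu$ for a single channel. We give one short proof for both algorithms, with the exact original iteration bound. It is self-contained and includes the scheduling facts that the original proof imports. After a small change in the link costs, the same proof gives the bound $2(1+\varepsilon)(\mu+1)$.

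## I. INTRODUCTION

An MC-MR wireless network has a node set $V$, a set $A$ of directed links, $\lambda$ channels, and $\tau(v)$ radios at each node $v$. A protocol interference model declares certain pairs of links to be in *conflict*, including all pairs with a common node. A *replica* of a link $(u,v)$ is a choice of a radio at $u$, a radio at $v$, and a channel. Two replicas *clash* if they share a radio, or if they share a channel and their links are equal or in conflict. In particular, every replica clashes with itself.

A set $J$ of replicas is *independent* if no two distinct members clash. Write $x_J(a)$ for the number of replicas of $a$ in $J$. A *schedule* $\mathcal S$ is a finite list of independent sets $J_i$ with durations $t_i\ge0$. It has *length* $\|\mathcal S\|=\sum_i t_i$ and *serves* the vector $\sum_i t_ix_{J_i}$.

There are $k$ requests, each with a source and a different destination reachable from it. The two problems studied here differ only in which vectors on $A$ count as *routes*:

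- In **Maximum Multiflow (MMF)**, a route is the indicator vector $\mathbf 1_P$ of a path $P$ of any one request.
- In **Maximum Concurrent Multiflow (MCMF)**, request $j$ has a demand $d_j>0$. A route is a vector $\sum_j d_j\mathbf 1_{P_j}$, where $P_j$ is a path of request $j$.

A *flow* $\Gamma$ is a finite list of routes $r_i$ with amounts $\delta_i\ge0$. Its *value* is $\|\Gamma\|=\sum_i\delta_i$ and its *link flow* is $\sum_i\delta_ir_i$. It is *feasible* if a schedule of length one serves its link flow. Each problem asks for a feasible flow of largest value, together with such a schedule.

Approximation algorithms based on linear programming are known for single-channel single-radio networks (e.g., [7]) and for MC-MR networks (e.g., [8], [9]); see also the overview [11]. Wan, Wang, Wang, Wan and Ji [12] replaced the linear program by repeated shortest-path computations. Their Theorems 4.1 and 5.1 rest on two path-cost lemmas, two duality theorems and two weight calculations. They also use three scheduling results imported from [7], [9].

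This paper proves both theorems from the definitions, with three savings. First, one count of the clashes suffered by a single replica bounds both the load of a feasible flow and the length of a greedy schedule. No calculation with the values of the interference factors is needed. Second, treating routes as vectors merges the two problems and reduces the four path-cost and duality statements to one line. Third, the iteration bound follows directly from the fact that one normalized weight stays below 1.

The tools are not new, and the contribution is the economy of the proof. The algorithms and their stopping rule belong to [12], and the bounds in Section II are due to [7], [9]. The scheduler is greedy weighted coloring (see [4], [7], [9]) in a smallest-last type of ordering [6]. The averaging in Lemma 2.3 is familiar from fractional local ratio [2]. Bottleneck step sizes for packing problems come from Garg and Könemann [5]; see also Young [13]. The weight estimate is the standard multiplicative-weights one [1], written for a normalized weight as in Freund and Schapire [3].

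Section II proves the scheduling facts and Section III bounds the cost of a cheapest route. Section IV proves the main theorem, Section V applies the argument to modified costs, and Section VI concludes.

Throughout, $m=|A|$, and $x(B)=\sum_{b\in B}x(b)$ for $B\subseteq A$. The set $N[a]$ consists of $a$ and the links in conflict with it. We fix an orientation $D$ of the conflict graph, and $N^{in}[a]$ consists of $a$ and its in-neighbors. The *inward local independence number* $\mu$ is the largest number of pairwise non-conflicting links in any one set $N^{in}[a]$. Put

$$
\hat\mu=\begin{cases}\mu&\text{if }\lambda=1,\\ \mu+2&\text{otherwise,}\end{cases}
\qquad
\kappa=\begin{cases}1&\text{if }D\text{ is acyclic},\\ 2&\text{otherwise.}\end{cases}
$$

## II. PRELIMINARIES

The *interference factor* $\rho(a,b)$ of [9] is the fraction of the replicas of $a$ that clash with a given replica of $b$. It is zero for $b\notin N[a]$. For $b\in N[a]$, avoiding a clash means avoiding one channel and one radio at each common endpoint, so

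$$
1-\rho(a,b)=\Big(1-\frac1\lambda\Big)\prod_{v\in a\cap b}\Big(1-\frac1{\tau(v)}\Big).
$$

Thus $\rho$ is symmetric and does not depend on the given replica. This is our only use of the formula.

Let $M$ be the $A\times A$ matrix with $M(a,b)=\rho(a,b)$ for $b\in N^{in}[a]$ and $M(a,b)=0$ otherwise. It is nonnegative and has positive diagonal. We call $(Mx)(a)$ the *load* of $a$ under $x$. The *inductivity* of a vector $x\ge0$ is

$$
\Delta^*(x)=\max_{\emptyset\ne B\subseteq A}\ \min_{a\in B}\ \sum_{b\in B}\rho(a,b)x(b).
$$

For a set $J$ of replicas and $B\subseteq A$, let $J_B$ consist of the members of $J$ whose links lie in $B$. If $e$ is a uniformly random replica of $a$, then

$$
\sum_{b\in B}\rho(a,b)\,x_J(b)=\mathbb E\,\big|\{f\in J_B: f\text{ clashes with }e\}\big|,\tag{1}
$$

because each replica of $b$ in $J_B$ contributes $\rho(a,b)$ to both sides. The next two proofs bound this count from above and from below.

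**Lemma 2.1:** If a schedule of length one serves $x$, then $\|Mx\|_\infty\le\hat\mu$.

*Proof:* Let $J$ be independent, let $e$ be a replica of $a$, and take $B=N^{in}[a]$. The members of $J_B$ on the channel of $e$ come from distinct, pairwise non-conflicting links of $B$, so there are at most $\mu$ of them. Any other member that clashes with $e$ occupies one of the two radios of $e$. There are at most two such members, and none if $\lambda=1$. Hence $(Mx_J)(a)\le\hat\mu$ by (1). The vector $x$ is a convex combination of such vectors $x_J$. ∎

**Lemma 2.2:** Every nonzero $x\ge0$ is served by a greedy schedule with at most $m$ independent sets and length at most $\Delta^*(x)$.

*Proof:* By the definition of $\Delta^*$, we can order the links, choosing from last to first, so that $\sum_{b\preceq a}\rho(a,b)x(b)\le\Delta^*(x)$ for every $a$.

Build the schedule in rounds. Each round starts with $J=\emptyset$ and scans the links with unserved demand in this order. It examines their replicas one at a time and adds each replica that clashes with no current member of $J$. It then runs $J$ until the demand of one more link is met. There are at most $m$ rounds.

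Let $a$ be a link that finishes in the last round, and take $B=\{b:b\preceq a\}$. In every round, every replica of $a$ clashes with a member of $J_B$, possibly itself. So (1) is at least 1 in every round. Multiplying by the durations and summing gives $\|\mathcal S\|\le\sum_{b\preceq a}\rho(a,b)x(b)\le\Delta^*(x)$. ∎

**Lemma 2.3:** For every $x\ge0$, $\Delta^*(x)\le\kappa\|Mx\|_\infty$.

*Proof:* Let $L=\|Mx\|_\infty$ and $\emptyset\ne B\subseteq A$. If $D$ is acyclic, some $a\in B$ has no out-neighbor in $B$, and then $\sum_{b\in B}\rho(a,b)x(b)\le(Mx)(a)\le L$. For any $D$ we have $\rho\le M+M^{\mathsf T}$ entrywise, so

$$
\sum_{a\in B}x(a)\sum_{b\in B}\rho(a,b)x(b)\le2\sum_{a\in B}x(a)\,(Mx)(a)\le2L\,x(B).
$$

Hence some inner sum on the left is at most $2L$. (If $x(B)=0$, they all vanish.) ∎

## III. LEAST INTERFERENCE-COST ROUTES

Given a probability vector $p$ on $A$, the *interference cost* of a route $r$ is $p^{\mathsf T}Mr$. This is its length when each link $b$ has length $(M^{\mathsf T}p)(b)$. To find a cheapest route, compute a shortest path for each request. For **MMF** keep the shortest of these paths, and for **MCMF** keep them all.

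**Theorem 3.1:** If $r$ is a cheapest route and $\Gamma^*$ is a feasible flow, then $\|\Gamma^*\|\;p^{\mathsf T}Mr\le\hat\mu$.

*Proof:* Let $x^*$ be the link flow of $\Gamma^*$. No route of $\Gamma^*$ is cheaper than $r$, so Lemma 2.1 gives $\|\Gamma^*\|\,p^{\mathsf T}Mr\le p^{\mathsf T}Mx^*\le\hat\mu$. ∎

## IV. MAXIMUM (CONCURRENT) MULTIFLOW

Table I states the algorithms $\mathbf{MF}(\varepsilon)$ and $\mathbf{CMF}(\varepsilon)$ of [12] in terms of routes.

```
// Flow Phase
Γ ← empty list;  x ← 0;  γ ← 0;  p ← (1/m, ..., 1/m);
while ‖Mx‖∞ ≥ (1+ε)γ do
    r ← a route minimizing pᵀMr;
    δ ← 1/‖Mr‖∞;  z ← δMr;  g ← pᵀz;
    append (r, δ) to Γ;  x ← x + δr;  γ ← γ + g;
    for all a ∈ A:  p(a) ← p(a)(1 + εz(a))/(1 + εg);
// Link-Scheduling Phase
S ← a schedule serving x with ‖S‖ ≤ Δ*(x);
// Scaling Phase
divide the amounts in Γ and the durations in S by ‖S‖, and output both.
```

TABLE I. THE TWO ALGORITHMS IN A COMMON FORM.

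The step size $\delta$ is well defined because routes are nonzero and $M$ has positive diagonal. The update keeps $p$ a positive probability vector.

The differences from [12] are notational. In the symbols used there, $p=y/y(A)$, $M^{\mathsf T}p=\hat y/y(A)$, and $(Mx)(a)=\Delta_D^{in}(a;x)$. The paths, step sizes and stopping time are therefore the same. For the second phase, [12] calls the procedure **GLS** of [9] through exactly the guarantee stated in Table I. The theorem below holds for every scheduler with that guarantee, and Lemma 2.2 supplies one.

**Theorem 4.1:** Let $m\ge2$ and $\varepsilon\in(0,1]$. For both **MMF** and **MCMF**, the Flow Phase performs at most

$$
\left\lceil\frac{m\ln m}{\ln(1+\varepsilon)-\frac{\varepsilon}{1+\varepsilon}}\right\rceil
$$

iterations. The output is feasible and $2(1+\varepsilon)\hat\mu$-approximate. If $D$ is acyclic, it is $(1+\varepsilon)\hat\mu$-approximate.

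*Proof:* Call the denominator $c$. With $\theta=\varepsilon/(1+\varepsilon)$ we have $c=-\ln(1-\theta)-\theta\ge\theta^2/2>0$.

We first count iterations. Suppose the loop test succeeds after $l$ iterations, and let $a$ be a link of maximum load $L$ at that moment. Then $\gamma\le L/(1+\varepsilon)$. Writing $z_i,g_i$ for the values in iteration $i$, we have $Mx=\sum_i z_i$ and $\gamma=\sum_i g_i$. Each $z_i$ lies in $[0,1]^A$ and has a coordinate equal to 1, so $L\ge l/m$. The weight $p(a)$ began at $1/m$ and is still below 1. Therefore

$$
\ln m>\sum_{i=1}^{l}\ln\frac{1+\varepsilon z_i(a)}{1+\varepsilon g_i}
\ \ge\ L\ln(1+\varepsilon)-\varepsilon\gamma
\ \ge\ cL\ \ge\ \frac{cl}{m}.
$$

The second inequality uses $s\ln(1+\varepsilon)\le\ln(1+\varepsilon s)\le\varepsilon s$ for $s\in[0,1]$. So iteration $l+1$ takes place only if $l<(m\ln m)/c$, which is the stated bound.

We next bound the value. The first loop test succeeds, so the final $x$ is nonzero and $\|\mathcal S\|>0$. Scaling thus yields a feasible flow of value $\|\Gamma\|/\|\mathcal S\|$, where $\Gamma$ and $\mathcal S$ denote the objects before scaling.

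Let $\Gamma^*$ be any feasible flow. Theorem 3.1 gives $\|\Gamma^*\|\,g\le\hat\mu\,\delta$ in each iteration, and summing gives $\|\Gamma^*\|\,\gamma\le\hat\mu\|\Gamma\|$. By Lemma 2.3 and the stopping rule, $\|\mathcal S\|\le\kappa\|Mx\|_\infty<\kappa(1+\varepsilon)\gamma$. Hence

$$
\frac{\|\Gamma\|}{\|\mathcal S\|}\ \ge\ \frac{\|\Gamma^*\|}{\kappa(1+\varepsilon)\hat\mu}.\qquad∎
$$

The condition $m\ge2$ is implicit in [12]. For $m=1$ the displayed iteration bound is 0, whereas exactly one iteration is performed. The approximation bound and its proof remain valid in that case.

Since $c\ge\varepsilon^2/8$, there are $O(\varepsilon^{-2}m\log m)$ iterations, whatever the numbers of radios and channels. Each iteration needs one shortest-path tree per distinct source.

## V. APPLICATIONS

For $\kappa=2$, the proof uses only three properties of $M$:

1. $M$ is nonnegative with positive diagonal.
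2. $\rho\le M+M^{\mathsf T}$ entrywise.
3. $\|Mx_J\|_\infty\le\hat\mu$ for every independent $J$.

We may therefore charge a clash caused only by a shared radio half to each of the two links. Put $\sigma(a,b)=\rho(a,b)-1/\lambda$ for $b\in N[a]$, and $\sigma(a,b)=0$ otherwise. This is the fraction of the replicas of $a$ that share a radio, but not the channel, with a given replica of $b$. Define

$$
M'(a,b)=\frac1\lambda\,\mathbf 1_{N^{in}[a]}(b)+\frac12\,\sigma(a,b).
$$

**Corollary 5.1:** Let $m\ge2$ and $\varepsilon\in(0,1]$. With $M'$ in place of $M$, the algorithm in Table I keeps the iteration bound of Theorem 4.1 and is $2(1+\varepsilon)(\mu+1)$-approximate for both problems.

*Proof:* Property 1 is clear. Property 2 holds because $\sigma$ is symmetric and $b\in N[a]$ implies $b\in N^{in}[a]$ or $a\in N^{in}[b]$.

For Property 3, let $J$ be independent and let $e$ be a uniformly random replica of $a$. The first term of $M'$ contributes to $(M'x_J)(a)$ the expected number of members of $J_{N^{in}[a]}$ on the channel of $e$. This is at most $\mu$. The second contributes at most half the expected number of members of $J$ sharing a radio with $e$, hence at most 1. So Property 3 holds with $\mu+1$ in place of $\hat\mu$. ∎

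As an example, take the bidirectional model in the plane. Each endpoint of a link has an interference disk centered at it, and two links conflict when an endpoint of one lies in a disk of the other. This conflict graph has an orientation with $\mu\le8$ [10]. Corollary 6.2 of [12] states the MC-MR bound $18(1+\varepsilon)$ for this model, although substituting $\mu=8$ into Theorem 4.1 gives only $20(1+\varepsilon)$. Corollary 5.1 attains $18(1+\varepsilon)$ with the modified costs. The other bounds in [12, Section VI] follow from Theorem 4.1 and the values of $\mu$ quoted there.

## VI. CONCLUSION

Both main theorems of [12] follow from one clash count, one averaging step and one inequality for a normalized weight. The clash count is the only place where radios and channels matter, and the search for a cheapest route is the only place where the two flow problems differ. The same argument, with radio clashes charged symmetrically, lowers the MC-MR bound for general orientations from $2(1+\varepsilon)(\mu+2)$ to $2(1+\varepsilon)(\mu+1)$.
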